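# A Complexity Trichotomy for Ordering Integral Intervals with Regular Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval ordering problem, $n$ intervals are processed one after another, and each pays $f(x)$, where $x$ is the length of its part that is not yet covered. Pawlowski and Froese [2026] asked which properties of $f$ make it tractable to minimize the total cost. We answer this question for intervals with integer end points and all *regular* cost functions. This class contains all semialgebraic functions, all rational functions of $x$ and $\ln x$, and $2^x$, each changed arbitrarily at finitely many points.

An explicit criterion distinguishes three cases. The problem is polynomial-time solvable, or it is NP-hard, or it is solvable in $n^{O(\log n)}$ time and this is optimal under the Exponential Time Hypothesis (ETH). The upper bounds count evaluations of $f$ and arithmetic operations, and the lower bounds assume that $f$ can be approximated in polynomial time.

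For real end points, we give an $n^{O(\log n)}$-time algorithm for every continuously differentiable cost function that is first strictly convex and then strictly concave. Under ETH, this is optimal for the increasing function $x^2(2x+5)/(x+1)^2$, for which the problem is then neither in P nor NP-hard.

## 1 Introduction

Consider a set $\mathcal I$ of $n$ half-open intervals. Given an ordering of $\mathcal I$, the *exposed part* of an interval consists of its points that lie in no earlier interval. For a fixed cost function $f$, Dürr et al. [3] defined the following problem.

> **Problem 1.** $f$-INTERVAL ORDERING.
> **Input:** A set $\mathcal I$ of $n$ non-empty intervals $[a_j,b_j)$ and a number $W$.
> **Question:** Does $\mathcal I$ have an ordering whose exposed parts $E_1,\dots,E_n$ satisfy $\sum_j f(|E_j|)\le W$?

An instance is *integral* if all $a_j$ and $b_j$ are integers. The problem arose in this form. When a protein backbone is reconstructed from measured distances, every distance constrains an interval of unknown bits, and the work to process it depends on the number of bits that are still unknown [3].

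Dürr et al. [3] solved several cases with specially structured intervals. They also proved NP-hardness for integral instances and a function that vanishes at the powers of two. Pawlowski and Froese [10] gave an $O(n^32^n)$-time algorithm for arbitrary $f$ and $O(n^5)$-time algorithms if $f-f(0)$ is subadditive or superadditive. They further proved NP-hardness for certain piecewise linear functions, using non-integral intervals. Souza, da Rocha, and Lavor [12] improved the superadditive case to $O(n^4)$ time and studied costs that differ between intervals. General set systems are treated in [11]. Pawlowski and Froese leave open which properties of $f$ separate the tractable cases from the hard ones.

**Our Results.** We determine these properties for integral instances and regular cost functions (Definition 2). Regularity only restricts the behavior of $f$ at infinity.

Adding an affine function to $f$ changes the cost of all orderings by the same amount, so the criterion disregards the affine part. We call a regular function $f$ *critical* if $s=\lim_{x\to\infty}f(x)/x$ is finite and $g(x)=f(x)-f(0)-sx$ has the following properties:

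- **(C1)** $g(y)<0$ for some positive integer $y$,
- **(C2)** $0<g(x)\le(\ln x)^{O(1)}$ for all large $x$, and
- **(C3)** $g$ is not eventually constant.

In this case $g$ is eventually strictly monotone. Let $\ell$ denote the binary encoding length of an instance.

**Theorem 1.** *Let $f$ be regular. The following holds for $f$-Interval Ordering on integral instances.*

1. *If $f$ is not critical, then it is solvable in $n^{O(1)}$ time.*
2. *If $f$ is critical and $g$ is eventually increasing, then it is solvable in $n^{O(\log n)}$ time, but not in $\ell^{o(\log \ell)}$ time unless ETH fails.*
3. *If $f$ is critical and $g$ is eventually decreasing, then it is NP-hard.*

*The upper bounds count evaluations of $f$ and arithmetic operations as single steps. The lower bounds assume that $f$ is polynomial-time approximable (see Section 2).*

For example, the functions $x(x-2)/(x+1)^r$ with $r=1,2,3$ fall into cases 1, 2, and 3, respectively. Case 1 contains every function that is eventually a polynomial and every regular function of superlinear growth, whatever its values on small arguments.

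The intermediate case also occurs for real intervals (Section 7). Thus, under ETH, the gap between the polynomial and the NP-hard cases cannot be closed by a dichotomy, even for increasing rational functions. Table 1 gives an overview.

**Table 1.** Complexity of $f$-Interval Ordering. "Tight" refers to ETH. The conventions of Theorem 1 apply.

| Cost function $f$ | Intervals | Complexity |
|---|---|---|
| $f-f(0)$ superadditive | real | $O(n^4)$ [12] |
| $f-f(0)$ subadditive | real | $O(n^5)$ [10] |
| arbitrary | integral, length $\le L$ | $O(n^5L)$ (Theorem 6) |
| regular, not critical | integral | $n^{O(1)}$ (Theorem 9) |
| critical, $g$ eventually increasing | integral | $n^{O(\log n)}$, tight (Theorems 11, 15) |
| critical, $g$ eventually decreasing | integral | NP-hard (Theorem 13) |
| S-shaped | real | $n^{O(\log n)}$ (Theorem 16) |
| $x^2(2x+5)/(x+1)^2$, or $\ln x$ with $f(0)=0$ | real | $n^{O(\log n)}$, tight (Corollaries 17, 18) |

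Our algorithms start from the recursion of Pawlowski and Froese [10] and replace the enumeration of exposed parts by a path problem. The quasi-polynomial algorithms use Gusfield's bound for parametric shortest paths [5], as Nikolova et al. [9] did for stochastic routing. The matching lower bound adapts the recursive construction of Carstensen [2] and Mulmuley and Shah [8] and its planar version by Gajjar and Radhakrishnan [4].

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. A *cell* is a half-open interval between two consecutive points among the $a_j$ and $b_j$. Following [10], a *covered interval* is a non-empty interval $C$ that is a union of input intervals, and $\mathcal I_C$ is the set of input intervals contained in $C$. Hidden constants may depend on $f$.

As in [10], our algorithms evaluate $f$ and perform arithmetic operations at unit cost. If $f$ is a rational function with rational coefficients and the input is rational, then all occurring numbers have polynomial size. The bounds then also hold on Turing machines, up to polynomial overhead.

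Lower bounds refer to Turing machines. We call $f$ *polynomial-time approximable* if $f(x)$ can be computed for $x\in\mathbb N$ with error $2^{-t}$ in time polynomial in $t$ and the bit length of $x$. We use ETH only through its consequence that 3-Coloring on $\nu$ vertices cannot be solved in $2^{o(\nu)}$ time [6].

**Definition 2.** A function $f\colon\mathbb N\to\mathbb R$ is *regular* if, for some positive integer $x_0$, it agrees on all integers $x\ge x_0$ with a three times continuously differentiable function $F\colon[x_0,\infty)\to\mathbb R$ of one of the following types:

- **(R1)** $F''=0$.
- **(R2)** $F'$ is monotone and unbounded.
- **(R3)** $F'$ is bounded, $F''(x)=(c+o(1))\,x^p(\ln x)^q$ for some reals $c\neq0$, $p$, $q$, and $F'''(x)=O(|F''(x)|/x)$.

Semialgebraic functions are regular because they have convergent Puiseux series at infinity. Rational functions of $x$ and $\ln x$ are regular as well. They are closed under differentiation, and each non-zero one is asymptotic to some $cx^p(\ln x)^q$ and has logarithmic derivative $O(1/x)$.

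For types (R1) and (R3), let $s=\lim F'(x)$. For all other functions, regular or not, let $s=0$. From now on, all costs refer to
$$g(x)=f(x)-f(0)-sx.$$
In particular, empty exposed parts are free. For regular $f$, we extend $g$ to all real $x\ge x_0$ via $F$.

For type (R3), we have $g'(x)\to0$, and we enlarge $x_0$ so that $g$, $g'$, and $g''$ have no zero in $[x_0,\infty)$. On this range, $g$ is either increasing and concave or decreasing and convex.

**Lemma 3.** *Let $f$ be of type (R3).*

1. *If $p>-2$, then there is a $\delta>0$ with $|g(2x)-2g(x)|\ge x^\delta$ for large $x$.*
2. *If $p\le-2$, then $|g(x)|\le(\ln x)^{O(1)}$ for large $x$, and $|g'(x)|=(|c|/\gamma+o(1))\,x^{-\gamma}(\ln x)^q$ for $\gamma=-p-1\ge1$. If $g$ is also positive and increasing on $[x_0,\infty)$, then $g'(x)=O(g(x)/(x\ln x))$.*

*Proof.* The derivative of $g(2x)-2g(x)$ is $2\int_x^{2x}g''$. It has constant sign, and its absolute value is eventually at least $x^{2\delta-1}$ if $0<2\delta<p+2$. This gives the first part.

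The formula for $|g'|$ follows from $g'(x)=-\int_x^\infty g''$, and a second integration bounds $|g|$. For the last claim, if $\gamma>1$ or $q\le-1$, then $g'(x)=O(1/(x\ln x))$ and $g(x)\ge g(x_0)>0$. Otherwise, $g(x)=\Theta((\ln x)^{q+1})$. ∎

Hence a regular function is critical if and only if it has type (R3) with $p\le-2$, $g$ is positive on $[x_0,\infty)$, and (C1) holds.

## 3 Arbitrary Cost Functions

In this section, we reduce the problem to finding one exposed part at a time. Everything before Theorem 6 also holds for real intervals.

For a covered interval $C$, let $\operatorname{opt}(C)$ be the optimal cost of $\mathcal I_C$, and let $\operatorname{opt}(\emptyset)=0$. Fully covered intervals can be appended for free, so we have:

> $(*)$ A sequence of input intervals whose union has the components $K_1,\dots,K_r$ costs at least $\sum_i\operatorname{opt}(K_i)$.

A *span* is a non-empty interval that is a union of cells and lies inside some input interval. A *pattern* of a span $S$ is a set $H$ of pairwise disjoint covered intervals inside $S$, called *holes*, such that $E(H)=S\setminus\bigcup H$ is non-empty. We set
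$$x(H)=|E(H)|\qquad\text{and}\qquad v(H)=\sum_{K\in H}\operatorname{opt}(K).$$
The *cost* of $H$ is $g(x(H))+v(H)$. Let $h(S)$ be the minimum cost of a pattern of $S$. The following lemma regroups the recursion from [10].

**Lemma 4.** *For every covered interval $C$,*
$$\operatorname{opt}(C)=\min\{\operatorname{opt}(C_1)+h(S)+\operatorname{opt}(C_2)\}.$$
*The minimum ranges over all partitions of $C$ into consecutive intervals $C_1,S,C_2$ such that $S$ is a span inside some $I\in\mathcal I_C$ and each $C_i$ is empty or covered.*

*Proof.* Take such a partition and an optimal pattern $H$ of $S$. Order the intervals inside $C_1$, $C_2$, and each hole optimally. Continue with $I$, which exposes exactly $E(H)$, and finish with the remaining intervals. This proves "$\le$".

Conversely, let $E$ be the last non-empty exposed part in an optimal ordering, and let $S$ be the smallest interval containing $E$. The earlier intervals cover exactly $C\setminus E$. The components of this set are the non-empty ones among $C_1,C_2$ and the holes of a pattern of $S$. Now $(*)$ proves "$\ge$". ∎

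The value $h(S)$ only depends on $\operatorname{opt}(K)$ for $K\subsetneq S$. We can thus process all $O(n^2)$ spans and covered intervals by increasing length. Apart from computing $h$, this takes $O(n^5)$ time.

To compute $h(S)$, we use an acyclic digraph $G_S$ whose vertices are the end points of the cells of $S$. Each cell $Z\subseteq S$ yields an arc from its left to its right end with label $(|Z|,0)$. Each covered interval $K\subsetneq S$ yields such an arc with label $(0,\operatorname{opt}(K))$. The label of a path is the sum of its arc labels. The patterns $H$ correspond exactly to the paths across $S$ with positive first coordinate, and the path of $H$ has label $(x(H),v(H))$.

We will modify patterns in two ways. Define
$$d(x,y)=g(x+y)-g(x)-g(y).$$

**Lemma 5.** *Let $H$ be a pattern of $S$ with $E=E(H)$ and $x=x(H)$.*

1. *If an input interval $I\subseteq S$ has $y=|I\cap E|\in(0,x)$ and $d(x-y,y)\ge0$, then some pattern $H'$ with $x(H')<x$ costs at most as much as $H$.*
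2. *There are positive numbers $y_1,\dots,y_r$ with $r\le n$ and sum $|S\setminus E|$, which are integers for integral instances, such that the cost of the empty pattern minus the cost of $H$ equals*
$$\sum_{i=1}^r d(x+y_1+\dots+y_{i-1},\,y_i).\tag{1}$$

*Proof.* For the first part, let $H'$ consist of the components of $I\cup\bigcup H$. Then $x(H')=x-y$, and $v(H')\le v(H)+g(y)$ by $(*)$.

For the second part, let the $y_i$ be the lengths of the non-empty exposed parts in optimal orderings of the holes. Then (1) telescopes to $g(|S|)-g(x)-v(H)$. ∎

For a cell $Z\subseteq S$, let $R_Z$ be the union of all input intervals inside $S$ that avoid $Z$. A pattern $H$ is *$T$-simple* if

- $|S\setminus E(H)|\le T$, or
- $|E(H)\cap R_Z|\le T$ for some cell $Z\subseteq E(H)$.

In particular, the empty pattern and all patterns with $x(H)\le T$ are $T$-simple.

**Theorem 6.** *Let $f$ be arbitrary and let $T$ be a positive integer. An integral instance in which every span has a $T$-simple optimal pattern can be solved in $O(n^5T)$ time. In particular, integral instances with intervals of length at most $L$ can be solved in $O(n^5L)$ time.*

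*Proof.* Suppose that the arcs of $G_S$ have non-negative integer weights. In $O(n^2T)$ time, dynamic programming finds for every $t\le T$ the minimum $v$ over all paths across $S$ of weight exactly $t$.

For the first kind of simple pattern, weight each hole by its length and each cell by zero. A path of weight $t<|S|$ then has $x=|S|-t$.

For the second kind, try every cell $Z$ and delete the holes containing it. All remaining holes lie in $R_Z$. Weight the cells in $R_Z$ by their length and all other arcs by zero. A path of weight $t$ then has $x=|S\setminus R_Z|+t$.

In both cases the weight determines $x$, so we obtain $h(S)$ in $O(n^3T)$ time. ∎

## 4 Polynomial-Time Solvable Cases

We now prove the first part of Theorem 1. All instances in this section are integral. We use that $d$ is non-decreasing in both arguments on $[x_0,\infty)^2$ if $g$ is convex on $[x_0,\infty)$, and non-increasing if $g$ is concave there.

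### 4.1 Cost Functions that Favor Splitting Long Parts

**Lemma 7.** *Let $f$ be of type (R2) with $F'\to+\infty$, or of type (R3) with $g<0$ on $[x_0,\infty)$. Then every span has an $O(n)$-simple optimal pattern.*

*Proof.* We first find a constant $Y\ge x_0$ with $d(x,y)\ge0$ for all $x,y\ge Y$. If $g$ is negative and increasing on $[x_0,\infty)$, then $Y=x_0$ works. Otherwise $g$ is convex there, so it suffices that $d(Y,Y)\ge0$. If no such $Y$ existed, then $g(2^jx_0)/(2^jx_0)$ would be decreasing in $j$. But this sequence tends to $+\infty$ for type (R2), and it is negative with limit $0$ for type (R3).

Take an optimal pattern $H$ with minimum $x=x(H)$, and let $E=E(H)$. If $x<2Y$, we are done. Otherwise, choose a point of $E$ that has length at least $Y$ of $E$ on either side, and let $Z$ be its cell.

Consider an input interval $I\subseteq S$ avoiding $Z$, and let $y=|I\cap E|$. It lies on one side of the chosen point, so $x-y\ge Y$. Lemma 5(1) and the minimality of $x$ now force $y<Y$. Hence $|E\cap R_Z|\le nY$. ∎

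### 4.2 Cost Functions that Favor Merging Long Parts

**Lemma 8.** *Let $f$ be of type (R2) with $F'\to-\infty$, or non-critical of type (R3) with $g>0$ on $[x_0,\infty)$. Then every span has an $n^{O(1)}$-simple optimal pattern.*

*Proof.* We find $T=n^{O(1)}$ such that (1) is non-positive whenever $x\ge T$ and $\sum_iy_i>nT$. Then an optimal pattern is $nT$-simple or can be replaced by the empty pattern.

*Case 1: $F'\to-\infty$.* The increments $\Delta(i)=g(i+1)-g(i)$ are non-increasing for $i\ge x_0$ and tend to $-\infty$. Thus there is a constant $T$ with $\Delta(x+i)\le\Delta(i)$ for all $x\ge T$ and $i\ge0$. Summing over $0\le i<y$ yields $d(x,y)\le0$ for every $y$.

*Case 2: type (R3), and $g$ is decreasing on $[x_0,\infty)$.* Here (C2) and (C3) hold, so (C1) fails. Hence $d(x,y)\le-g(y)\le0$ for all $x\ge x_0$ and all $y$.

*Case 3: type (R3), and $g$ is increasing on $[x_0,\infty)$.* The sequence $g(2^jx_0)/(2^jx_0)$ is positive and tends to $0$. So there is a constant $Y\ge x_0$ with $d(Y,Y)<0$. Let $\mu=-\min_{y\in\mathbb N}g(y)\ge0$ and $T\ge Y$.

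By concavity, every term of (1) with $y_i\ge Y$ is negative. Some term has $y_i\ge T$ and is at most $d(T,T)$. Every term with $y_i<Y$ is at most $Yg'(T)+\mu$. Therefore (1) is at most
$$d(T,T)+n\,(Yg'(T)+\mu).$$
If $p>-2$, then this is at most $-T^\delta+O(n)$ for large $T$ by Lemma 3(1). If $p\le-2$, then (C2) and (C3) hold, so $\mu=0$. The bound is then at most $d(Y,Y)+O(n/\sqrt T)$ by Lemma 3(2). In both cases a polynomial $T$ suffices. ∎

### 4.3 All Non-Critical Cost Functions

**Theorem 9.** *If $f$ is regular and not critical, then integral instances can be solved in $n^{O(1)}$ time.*

*Proof.* Types (R2) and (R3) are covered by Lemmas 7 and 8 together with Theorem 6.

For type (R1), $g$ is constant on $[x_0,\infty)$. Let $G'_S$ be the digraph with $O(n)$ vertices obtained from $G_S$ by storing $\min(x,x_0)$ in each vertex, where $x$ is the first coordinate of the path so far. The last vertex of a path in $G'_S$ determines $g(x)$. So a shortest path computation with respect to $v$ yields $h(S)$. ∎

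## 5 Quasi-Polynomial-Time Solvable Cases

If $g$ is eventually concave, then only extreme path labels matter. The following bound is due to Gusfield [5] (see also [4]). We recall the argument.

**Lemma 10.** *Consider an acyclic digraph with $r$ vertices, $O(r^2)$ arcs, and arc labels in $\mathbb R^2$. In $r^{O(\log r)}$ time, one can compute for all vertices $u,u'$ the corners of the convex hull of the labels of all $u$-$u'$-paths, with one path for each corner.*

*Proof.* Let $P_i(u,u')$ be the hull for paths with at most $2^i$ arcs. Then $P_{i+1}(u,u')$ is the hull of the $r$ Minkowski sums $P_i(u,u'')+P_i(u'',u')$. A sum of two convex polygons has at most as many corners as both summands together. So the maximum number of corners grows by a factor of at most $2r$ in each of $\lceil\log_2r\rceil$ rounds. Each round takes time polynomial in $r$ and this number. ∎

**Theorem 11.** *If $f$ agrees with a concave function on all integers $x\ge x_0$, then integral instances can be solved in $n^{O(\log n)}$ time.*

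*Proof.* We use the digraph $G'_S$ from Theorem 9. Patterns with $x<x_0$ are handled by shortest paths as before. All other patterns are the paths to one vertex of $G'_S$. The function $(x,v)\mapsto g(x)+v$ is concave on the hull of their labels, so it is minimized at a corner. Lemma 10 lists all corners. ∎

## 6 Hardness Results

Throughout this section, $f$ is critical and polynomial-time approximable. Then $g$ is polynomial-time approximable as well, since $s=f(x)/x+O(x^{-1/2})$.

### 6.1 The Chain Gadget

Long exposed parts have positive cost, so an optimal ordering tends to start with an interval that contains all others. We prevent this using (C1).

Let $y_0$ be a positive integer minimizing $g(y)/y$, and let $\beta=-g(y_0)>0$. Enlarge $x_0$ so that $y_0|g'(x)|\le\beta/2$ for all $x\ge x_0$. Our instances consist of *beads*, which are cells of length $y_0$, and *long cells*, which have length at least $x_0$. Let $\Lambda$ be the number of beads.

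Fix an ordering. The *load* of an interval is the total length of the long cells that it exposes. An interval with positive load is *heavy*. A bead is *lost* if it is exposed by a heavy interval.

**Lemma 12.** *An ordering with $t$ lost beads costs at least*
$$-\beta\Lambda+\frac{\beta t}{2}+\sum_{I\text{ heavy}}g(\operatorname{load}(I)).$$

*Proof.* Consider an interval $I$ that exposes $i$ beads. If it is not heavy, then it costs $g(iy_0)\ge-i\beta$ by the choice of $y_0$. Otherwise, it costs at least $g(\operatorname{load}(I))-i\beta/2$ by the choice of $x_0$. ∎

A *chain* consists of a long cell, its *core*, and $B$ consecutive beads directly on one side of the core. It comes with $B+1$ nested *chain intervals*, which contain the core and the nearest $0,1,\dots,B$ beads. If they are processed in increasing order, then each bead is exposed alone and contributes $-\beta$.

In both of our reductions, each chain has exactly one further interval that contains its core but none of its beads. This interval and the chain intervals are the chain's *own* intervals. Every other interval that meets the chain contains it entirely and is called *foreign* to it.

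The first interval of an ordering that meets a chain *opens* it. This interval exposes the core and is thus heavy. If it is foreign, then all $B$ beads of the chain are lost.

### 6.2 NP-Hardness

As in [3, 10, 12], we reduce from the NP-hard PARTITION problem [7]. Given positive integers $a_1,\dots,a_r$, it asks for signs $\chi\in\{-1,1\}^r$ with $\sum_i\chi_ia_i=0$.

**Theorem 13.** *Let $f$ be critical and polynomial-time approximable, and let $g$ be eventually decreasing. Then $f$-Interval Ordering is NP-hard on integral instances.*

*Proof.* By scaling, assume that all $a_i\ge x_0$. Let $U=\sum_ia_i$ and $X=KU^3$ for a large integer constant $K$. Choose $B=O(r)$ with $\beta B/2\ge(r+1)g(x_0)$.

We lay out a cell of length $X-U$ and then, for each $i$, a cell of length $2a_i$, a core of length $X-a_i$, and $B$ beads. In addition to the chain intervals, there is an interval $J_i$ that consists of the $i$-th core and the preceding cell of length $2a_i$. Finally, an interval $I_0$ contains everything.

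Given $\chi$, open the $i$-th chain with $J_i$ if $\chi_i=1$ and with its smallest chain interval otherwise. Then expose the beads one by one and continue with $I_0$. This costs
$$\operatorname{cost}(\chi)=-\beta\Lambda+\sum_ig(X+\chi_ia_i)+g\Big(X-\sum_i\chi_ia_i\Big)\le-\beta\Lambda+\frac{\beta B}2.$$

We claim that every ordering costs at least $\operatorname{cost}(\chi)$ for some $\chi$. If $I_0$ opens a chain, then this follows directly from Lemma 12. Otherwise, let $\chi_i=1$ exactly if $J_i$ opens the $i$-th chain. The opening interval has load $X+\chi_ia_i$. The load of $I_0$ lies between $X-U$ and $X-\sum_i\chi_ia_i$. As $g$ is positive and decreasing on $[x_0,\infty)$, Lemma 12 proves the claim.

Let $\kappa=(g(X+1)+g(X-1))/2-g(X)$. By (R3), we have $g'''=O(g''(X)/X)$ on $[X/2,2X]$, and thus $\kappa=(1+O(1/X))\,g''(X)/2>0$. In the Taylor expansion of $\operatorname{cost}(\chi)$ at $X$, the linear terms cancel:
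$$\operatorname{cost}(\chi)=c_0+\kappa\Big(\big(\textstyle\sum_i\chi_ia_i\big)^2+O(U^3/X)\Big),\qquad c_0=-\beta\Lambda+(r+1)g(X)+\kappa\sum_ia_i^2.$$
For large $K$, the error term has absolute value at most $1/8$. Hence any $W$ within $\kappa/8$ of $c_0+\kappa/2$ separates yes-instances from no-instances. Since $\kappa\ge X^{-O(1)}$, such a rational $W$ can be computed in polynomial time. ∎

### 6.3 A Staircase Problem

For increasing $g$, we reduce from the following auxiliary problem. A *staircase* is a sequence $z_1\le\dots\le z_m$ in $[w]$.

> **Problem 2.** STAIRCASE.
> **Input:** Two integer $m\times w$ matrices $a$ and $b$.
> **Question:** Is there a staircase $z$ with $\Phi(z)=\sum_jb(j,z_j)-\big(\sum_ja(j,z_j)\big)^2\le0$?

The next lemma is a tool for our reduction, and its main ideas are borrowed. The threefold recursion is modeled on the constructions with many parametric shortest paths in [2, 8], and it resembles the register programs of Ben-Or and Cleve [1]. Convex costs are used to avoid crossing transitions, as in [4].

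**Lemma 14.** *Given a graph with $k^2$ vertices, one can construct in $2^{O(k)}$ time a Staircase instance that is a yes-instance if and only if the graph is 3-colorable.*

*Proof.* We first construct an objective that forces many variables to be copies of $k$ numbers. We then let these numbers encode a coloring, and finally write the objective as a Staircase instance.

*Runs.* Let $\Pi_0$ be the empty word, and let
$$\Pi_i=\Pi_{i-1}\;i^+\;\Pi_{i-1}\;i^-\;\Pi_{i-1}.$$
The letters $i^+$ and $i^-$ have *level* $i$ and *sign* $+1$ and $-1$, respectively. The word $\Pi_k$ has $M=3^k-1$ positions. Let $L_i$ be the set of positions of level $i$, and let $L_i^+$ contain those of sign $+1$.

Set $R=3k\cdot9^k$. A *run* assigns a value $\xi_t\in\{0,\dots,R\}$ to each position $t$. Its *register* after position $t$ is $\rho_t=\sum_{u\le t}\operatorname{sign}(u)\xi_u$. Level $i$ is *consistent* if all positions in $L_i$ have the same value.

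*Enforcing consistency.* Let $Q=24M^3R^2$ and $\alpha_i=Q^{k-i}$. Define
$$A_i=\alpha_i\sum_{t\in L_i}\xi_t,\qquad A_{>i}=\sum_{j>i}A_j,\qquad A=\sum_iA_i.$$
For $u\in L_j$, let $\omega(u)=\operatorname{sign}(u)\alpha_j$.

For each $i$, the word $\Pi_k$ alternates between copies of $\Pi_i$ and single letters of level greater than $i$. It starts and ends with a copy, and each copy contains exactly one position $t\in L_i^+$. Let $u$ and $u'$ be the positions directly before and after this copy, and put $\theta_t=\omega(u)-\omega(u')$. A missing position contributes $0$. Note that $|\theta_t|\le2\alpha_i/Q$. Now define
$$C_i=2|L_i|\alpha_i\sum_{t\in L_i^+}\theta_t\rho_{t-1}\xi_t,\qquad \Psi=\sum_{i=1}^k\Big(|L_i|\alpha_i^2\sum_{t\in L_i}\xi_t^2+C_i\Big)-A^2.$$
Since $A^2=\sum_i(A_i^2+2A_iA_{>i})$, we have $\Psi=\sum_i(V_i+\Delta_i)$ with
$$V_i=\alpha_i^2\sum_{t,t'\in L_i,\;t<t'}(\xi_t-\xi_{t'})^2,\qquad\Delta_i=C_i-2A_iA_{>i}.$$

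Suppose that the levels $1,\dots,i$ are consistent. Then every complete copy of $\Pi_i$ or $\Pi_{i-1}$ leaves the register unchanged. So for $t\in L_i^+$, only letters of level greater than $i$ contribute to $\rho_{t-1}$. If $u$ is the position of such a letter, then the sum of $\theta_t$ over all $t\in L_i^+$ with $t>u$ telescopes to $\omega(u)$. Therefore,
$$\sum_{t\in L_i^+}\theta_t\rho_{t-1}=\sum_{j>i}\sum_{u\in L_j}\operatorname{sign}(u)\,\xi_u\,\omega(u)=A_{>i}.$$
Moreover, $|L_i|\alpha_i\xi_t=A_i$ for all $t\in L_i$. It follows that $V_i=\Delta_i=0$. In particular, $\Psi=0$ if all levels are consistent.

For an arbitrary run, $|\rho_t|\le MR$ implies
$$|\Delta_i|\le(4M^3R^2+2M^2R^2)\,\alpha_i^2/Q\le\alpha_i^2/4.$$
So if $j$ is the smallest inconsistent level, then $\Psi\ge\alpha_j^2-\sum_{i\ge j}\alpha_i^2/4>0$.

*Encoding colorings.* Split the vertices into $k$ groups of size $k$. Number the colorings of each group from $0$ to $3^k-1$. Coloring $\pi$ of group $i$ gets the *code* $\pi(1+2i\cdot3^k)\le R$. For groups $i\ne j$, the sum of two codes determines $\pi+\pi'$ and $i\pi+j\pi'$ by division with remainder by $2\cdot3^k$. Hence it determines both colorings $\pi$ and $\pi'$.

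Consider a run in which every level $i$ is consistent with value $x_i$. After the first letter $j^+$, the register equals $x_j$. For $i<j$, it equals $x_i+x_j$ after the next letter $i^+$.

For all runs, we add penalties at these positions. At the first kind of position, we add $1$ unless the register is the code of a proper coloring of group $j$. At the second kind, we add $1$ unless the register is the sum of the codes of two colorings of groups $i$ and $j$ that are jointly proper. Let $\Psi'$ be $\Psi$ plus all penalties. Some run has $\Psi'\le0$ if and only if the graph is 3-colorable.

*Separating the variables.* For $t\in L_i^+$, we have $2\rho_{t-1}\xi_t=\rho_t^2-\rho_{t-1}^2-\xi_t^2$ and $\theta_t\le\alpha_i$. Also, $A$ is linear in the registers. Thus
$$\Psi'=\sum_tc_t\xi_t^2+\sum_tb_t(\rho_t)-\Big(\sum_ta_t(\rho_t)\Big)^2$$
for integers $c_t\ge0$ and integer-valued functions $a_t,b_t$.

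Next, we represent runs by sequences $0=s_0,s_1,\dots,s_{MR}$ with steps in $\{0,1\}$. Let $\delta_t=s_{tR}-s_{(t-1)R}$. We set $\xi_t=\delta_t$ at positions of sign $+1$ and $\xi_t=R-\delta_t$ at positions of sign $-1$. Then $\rho_t$ differs from $s_{tR}$ by a known constant, and $c_t\xi_t^2=\varphi_t(\delta_t)$ for a convex function $\varphi_t$. Replace this term by
$$\varphi_t(0)+\sum_{i=1}^R\big(\varphi_t(i)-\varphi_t(i-1)\big)\big(s_{(t-1)R+i}-s_{(t-1)R+i-1}\big).$$
By convexity, this is at least $\varphi_t(\delta_t)$, with equality if the steps of size $1$ come first. So the minimum is unchanged. The objective is now a sum of functions of single $s_i$, minus the square of another such sum.

Finally, consider staircases $z_0\le z'_1\le z_1\le\dots\le z'_{MR}\le z_{MR}$ with entries in $\{0,\dots,2MR\}$. Substitute $s_i=\lfloor z_i/2\rfloor$ and add
$$\Gamma\Big(z_0+\sum_{i\ge1}\big[(z_i\bmod2)+(\lfloor z_i'/2\rfloor-\lfloor z_{i-1}/2\rfloor)+(\lceil z_i/2\rceil-\lceil z_i'/2\rceil)\big]\Big).$$
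Here the integer $\Gamma$ exceeds every absolute value that the rest of the objective can take. The added expression is a sum of functions of single entries, and all grouped terms are non-negative. It vanishes exactly if $z_i=2s_i$ and $z_i'=s_{i-1}+s_i$ for a sequence that starts at $0$ and has steps in $\{0,1\}$.

After renumbering rows and columns, we obtain an equivalent Staircase instance. It has $2^{O(k)}$ entries with $O(k^2)$ bits each. ∎

### 6.4 Quasi-Polynomial Running Time Lower Bound

We now represent each matrix entry by an interval with a chain at both ends. Such an interval saves one long exposed part if it opens both chains, and two overlapping ones cannot both do so. The core lengths encode $b$, the interval lengths encode $a$, and the concavity of $g$ produces the square.

**Theorem 15.** *Let $f$ be critical and polynomial-time approximable, and let $g$ be eventually increasing. Then Staircase reduces in polynomial time to $f$-Interval Ordering on integral instances. Hence the latter cannot be solved in $\ell^{o(\log\ell)}$ time unless ETH fails.*

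*Proof.* Given $a$ and $b$, choose $N$ linear in their encoding length such that $mw\le N$ and the absolute values of all entries sum to at most $2^N$. We may take $N$ larger than any constant depending on $f$. Asymptotic notation refers to $N\to\infty$.

*Scales.* Let
$$\varepsilon=2^{N^4},\qquad D=2^{4N}\varepsilon,\qquad P=32wD,\qquad X=N^2D,\qquad\eta=g'(D).$$
By Lemma 3(2),
$$g'(x)=(1+o(1))\,\eta\,(D/x)^\gamma\quad\text{uniformly for }D\le x\le2X,\tag{2}$$
$$g(2X)-g(D)\le2X\eta=O(N^2g(D)/\ln D)=O(g(D)/N^2).\tag{3}$$
Further, let
$$\lambda=\frac{g(X+\varepsilon)-g(X-\varepsilon)}2,\qquad\tau=g(X)-\frac{g(X+\varepsilon)+g(X-\varepsilon)}2.$$
Taylor's theorem and (R3) give $\tau=(1+O(\varepsilon/X))\,\varepsilon^2|g''(X)|/2$ and $\lambda=\varepsilon g'(X)+O(\tau\varepsilon/X)$. In particular, $\tau=\Theta(\varepsilon\eta\,2^{-4N}N^{-2-2\gamma})$. Thus $0<\lambda,\tau\le\varepsilon\eta$ and $N\eta=o(\tau)$. For $|A|\le2^N$, the same expansion has error $O(\tau2^{3N}\varepsilon/X)$, so
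$$g(X+\varepsilon A)=g(X)+\lambda A-\tau A^2+o(\tau).\tag{4}$$

*Construction.* We start with the segment $[0,X+m(P-8D))$. For each $e=(j,z)\in[m]\times[w]$, mark the points
$$l_e=jP+16zD\qquad\text{and}\qquad r_e=(j+1)P+(16z-8)D-\varepsilon a(e).$$
Let $u_e=r_e-l_e=P-8D-\varepsilon a(e)$. All marked points lie in $[P,96ND]$. They cut the segment into *spacers* of length at least $7D$.

Now insert a chain at each marked point, moving the spacers apart. At $l_e$, insert $B$ beads followed by a core of length $D$. At $r_e$, insert a core of length $D_e\in[D,3D]$, to be chosen below, followed by $B$ beads. The *bridge* $e$ is the interval from the first of these two cores to the second, both included. The instance consists of all chain intervals, all bridges, and an interval $I_0$ containing everything. By (C2), we can choose $B=N^{O(1)}$ with $\beta B/2\ge(2N+1)g(2X)$.

The bridges have the following properties.

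- **(B1)** If two distinct bridges intersect, then each contains a chain of the other. Indeed, $l_e$ and $r_e$ both increase with the lexicographic order of $e$.
- **(B2)** Bridges $(j,z)$ and $(j,z')$ always intersect.
- **(B3)** Bridges $(j,z)$ and $(j+1,z')$ are disjoint if and only if $z\le z'$.

*Choosing the cores.* Define
$$\psi_e(y)=g(u_e+D+y)-g(y)-g(D),\qquad\psi^*=g(P-5D)-g(2D)-g(D).$$
We choose the integer $D_e$ such that
$$\psi_e(D_e)=\psi^*+\tau b(e)-\lambda a(e)+O(\eta).\tag{5}$$
To see that this is possible, note that $\psi_e(2D)$ and $\psi^*+\tau b(e)-\lambda a(e)$ both differ from $\psi^*$ by at most $2^N\varepsilon\eta=o(D\eta)$. On $[D,3D]$, concavity and (2) give
$$-\eta\le\psi_e'(y)\le g'(23D)-g'(3D)=-\Omega(\eta).$$
So $\psi_e$ passes the target value on this range, and it changes by at most $\eta$ between consecutive integers. Binary search with values of accuracy $\eta\ge2^{-N^{O(1)}}$ finds $D_e$ in polynomial time.

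*From staircases to orderings.* Let $z$ be a staircase, $e_j=(j,z_j)$, and $A=\sum_ja(e_j)$. By (B3), the bridges $e_j$ are pairwise disjoint. First process the chain intervals of all other bridges, each chain in increasing order. Then process each $e_j$ followed by its chain intervals in increasing order, then $I_0$, and then the rest.

Every bead is exposed alone. The bridge $e_j$ exposes its spacers and its two cores. The interval $I_0$ exposes the remaining spacers, which have total length $X+\varepsilon A$. The cost is therefore
$$\operatorname{cost}(z)=-\beta\Lambda+\sum_e\big(g(D)+g(D_e)\big)+\sum_j\psi_{e_j}(D_{e_j})+g(X+\varepsilon A).$$
By (4) and (5),
$$\operatorname{cost}(z)=c_0+\tau\,(\Phi(z)+o(1)),\tag{6}$$
where $c_0=-\beta\Lambda+\sum_e(g(D)+g(D_e))+m\psi^*+g(X)$. This ordering has $2mw-m+1$ heavy intervals, so also
$$\operatorname{cost}(z)\le-\beta\Lambda+(2mw-m+1)\,g(2X).\tag{7}$$

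*From orderings to staircases.* We show that every ordering costs at least $\operatorname{cost}(z)$ for some staircase $z$. If a foreign interval opens a chain, then this follows from Lemma 12, (7), and the choice of $B$. So assume that every chain is opened by one of its own intervals.

Call a bridge *selected* if it opens both of its chains. Selected bridges are pairwise disjoint by (B1). So there is at most one for each $j$ by (B2).

Suppose that fewer than $m$ bridges are selected. Then at least $2mw-m+1$ distinct intervals open a chain. The interval $I_0$ is heavy as well, since no other interval contains the first spacer. By Lemma 12, the cost is at least $-\beta\Lambda+(2mw-m+2)g(D)$. By (3), this exceeds the bound in (7).

Hence we may assume that one bridge $(j,z_j)$ is selected for every $j$. By (B3), $z$ is a staircase. We compare the loads with those of the ordering constructed for $z$.

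Let $e$ be selected. Every other interval that contains a spacer of $e$ is $I_0$ or a bridge intersecting $e$. It thus contains a chain of $e$ and comes after $e$. So $e$ has load at least $u_e+D+D_e$. Each remaining chain is opened by an interval that opens no other chain and whose load is at least the length of the core.

If no unselected bridge exposes a spacer, then $I_0$ has load $X+\varepsilon A$. Lemma 12 then shows that the cost is at least $\operatorname{cost}(z)$.

Otherwise, take an unselected bridge that exposes a spacer. If it opens a chain with core length $y\le3D$, then its term in Lemma 12 exceeds the value $g(y)$ counted in $\operatorname{cost}(z)$ by at least $g(y+7D)-g(y)$. If it opens no chain, then it contributes an additional term of at least $g(7D)\ge g(7D)-g(D)$. In both cases the excess is at least
$$6D\,g'(10D)=\Omega(D\eta).$$
On the other hand, the spacers inside bridges have total length at most $96ND$. So the load of $I_0$ is at least $X+\varepsilon A-96ND\ge X/2$. By (2), its term falls short of $g(X+\varepsilon A)$ by at most
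$$96ND\,g'(X/2)=O(D\eta/N).$$
Again, the cost is at least $\operatorname{cost}(z)$.

*The threshold.* The optimal cost is thus $\min_z\operatorname{cost}(z)$. As $\Phi$ is integer-valued, (6) shows that any $W$ within $\tau/8$ of $c_0+\tau/2$ yields an equivalent instance. Such a rational $W$ is computable in polynomial time. The instance has $N^{O(1)}$ intervals whose end points have $O(N^4)$ bits.

Now pad a graph on $\nu$ vertices to $k^2$ vertices, where $k=\lceil\sqrt\nu\rceil$. Lemma 14 and our reduction produce an instance of length $\ell=2^{O(\sqrt\nu)}$ in $2^{O(\sqrt\nu)}$ time. An $\ell^{o(\log\ell)}$-time algorithm would therefore solve 3-Coloring in $2^{o(\nu)}$ time. ∎

Theorems 9, 11, 13, and 15 together prove Theorem 1.

## 7 Real Intervals

Our lower bounds carry over to real intervals, but the algorithm of Theorem 11 counts exposed units and thus needs integrality. We replace this step for a natural class of functions. Call $f\colon[0,\infty)\to\mathbb R$ *S-shaped* if it is continuously differentiable and, for some $x_1>0$, strictly convex on $[0,x_1]$ and strictly concave on $[x_1,\infty)$.

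**Theorem 16.** *If $f$ is S-shaped, then $f$-Interval Ordering on real intervals can be solved in $n^{O(\log n)}$ time.*

*Proof.* Since $g'(0)<g'(x_1)$, there is a constant $\delta\in(0,x_1]$ with $g'(\delta)\le g'(x_1+\delta)$. Then $g'(u)\le g'(u')$ whenever $u\le\delta$ and $u\le u'\le x_1+\delta$. By integration, $d(x-y,y)\ge0$ whenever $y\le\delta$ and $y\le x\le x_1+\delta$.

Fix a span $S$ and an optimal pattern $H$ with minimum $x=x(H)$. Let $E=E(H)$ and $v=v(H)$. We list $n^{O(\log n)}$ patterns, one of which is optimal.

*Case 1: $x\le x_1+\delta$.* By Lemma 5(1), every input interval $I\subseteq S$ that meets $E$ contains $E$ or satisfies $|I\cap E|>\delta$. Mark each point of $E$ for which the length of $E$ to its left is a multiple of $\delta$, including $0$. There are $O(1)$ marked points, and every such $I$ contains one of them.

Hence $S\setminus E$ is the union of all input intervals inside $S$ that avoid the cells of the marked points. By $(*)$, the components of this union form an optimal pattern. We find it by trying $n^{O(1)}$ sets of cells.

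*Case 2: $x>x_1+\delta$.* Cut the path of $H$ in $G_S$ into parts from left to right. Alternately take a longest, possibly empty, part with first coordinate at most $\delta$, and a single arc. Stop once the parts have total first coordinate at least $x_1$, and let the remainder be the last part. Each completed pair of parts contributes more than $\delta$, so there are $O(1)$ parts.

Consider a part that was not taken as a single arc, and replace it by any path with the same ends. The resulting label $(x',v')$ satisfies $x'\ge x_1$, so it belongs to a pattern. Optimality and concavity give
$$v+g(x)\le v'+g(x')\le v'+g(x)+g'(x)(x'-x),$$
and the second inequality is strict if $x'\ne x$. Thus $v+g'(x)x<v'+g'(x)x'$ unless $(x',v')=(x,v)$.

The label of the part therefore uniquely minimizes a linear function among all path labels between its ends. So it is a corner of their hull. We list all concatenations of $O(1)$ paths, each of which is a single arc or a path from Lemma 10. One of them has label $(x,v)$. ∎

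**Corollary 17.** *Let $f(x)=x^2(2x+5)/(x+1)^2$. For rational input, $f$-Interval Ordering is in NP and can be solved in $n^{O(\log n)}\ell^{O(1)}$ time on a Turing machine. Under ETH, it cannot be solved in $\ell^{o(\log\ell)}$ time, and it is not NP-hard.*

*Proof.* We have $f(x)=2x+g(x)$ with
$$g(x)=\frac{x(x-2)}{(x+1)^2}\qquad\text{and}\qquad g''(x)=\frac{10-8x}{(x+1)^4}.$$
So $f$ is S-shaped, and Theorem 16 applies. Moreover, $g(1)<0$ and $g$ eventually increases to $1$, so Theorem 15 applies. An ordering serves as a certificate. NP-hardness would give a quasi-polynomial algorithm for 3-Coloring, contradicting ETH. ∎

This function is strictly increasing, since $f'$ first rises from $0$ and then falls to its limit $2$.

**Corollary 18.** *An ordering of $n$ real intervals that minimizes the product of the lengths of the non-empty exposed parts can be found in $n^{O(\log n)}$ time, with logarithms and arithmetic at unit cost. Under ETH, there is no $\ell^{o(\log\ell)}$-time algorithm, even for half-integral end points.*

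*Proof.* This is the problem for $f(0)=0$ and $f(x)=\ln x$ for $x>0$. The function is concave on $(0,\infty)$. So the proof of Theorem 11 applies if each vertex only stores whether $x>0$.

For the lower bound, the function with value $0$ at $0$ and $\ln(x/2)$ at positive integers is critical and eventually increasing. Apply Theorem 15 to it and halve all coordinates. ∎

## 8 Conclusion

For integral intervals and regular cost functions, hardness needs two opposing effects. Some short exposed part must be rewarded, and long exposed parts must carry a positive cost that polynomially many rewards can pay for. If both are present, then the curvature of the cost function at infinity decides between polynomial time, quasi-polynomial time, and NP-hardness.

Two questions remain. First, we have not classified the regular functions on real intervals. There, the local shape of $f$ matters as well: the three-piece linear functions that are NP-hard by [10] are polynomial-time solvable on integral intervals by Theorem 9. Under ETH, Corollary 17 shows that such a classification also needs at least three cases. Second, Definition 2 excludes functions such as $1-2^{-x}$ and growth rates between polylogarithmic and polynomial. It would be interesting to know whether such growth rates lead to optimal running times strictly between $n^{O(1)}$ and $n^{\Theta(\log n)}$.
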